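# The Price of Low-Rank Steps in Variance Reduction: A Tight Lower Bound for Bernoulli-LoRA-MVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning often changes a weight matrix through a chain of low-rank updates. Bernoulli-LoRA (Sokolov et al., 2025) brought variance reduction to such chains. For an $m\times n$ matrix with $m\le n$ and updates of rank $r$, the guarantee for its momentum variant, Bernoulli-LoRA-MVR, gives an $\varepsilon$-stationary point after $\mathcal O(\sqrt{m/r}\,\varepsilon^{-3})$ samples. This exceeds the known lower bound by $\sqrt{m/r}$, although the method computes entire stochastic gradients. We prove that this factor is necessary for every randomized method that evaluates the gradient of each sample at two points whose difference has rank at most $r$. Up to absolute constants, the optimal sample complexity of such methods is
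$$
\frac{\sigma^2}{\varepsilon^2}+\frac{L\Delta\sigma}{\varepsilon^3}\min\left\{\sqrt{\frac mr},\ \frac\sigma\varepsilon\right\},
$$
where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level. Hence Bernoulli-LoRA-MVR is optimal when $\varepsilon\le\sigma\sqrt{r/m}$, and at coarser accuracy no such method improves on SGD. The lower bound holds even when every sample loss is smooth and the noise is uniformly bounded, and it needs only polylogarithmic $n$.

## 1 Introduction

Fine-tuning adapts a pre-trained model to new data, and for large models it is usually restricted to a small set of trainable parameters. Low-Rank Adaptation (LoRA) (Hu et al., 2021) adds a product $BA$ of rank at most $r$ to a frozen matrix $W^0\in\mathbb R^{m\times n}$. Chain of LoRA (Xia et al., 2024) merges the product into the weights and starts again, so that
$$
W^{t+1}=W^t+B^tA^t,\qquad B^t\in\mathbb R^{m\times r},\quad A^t\in\mathbb R^{r\times n}.
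$$
RAC-LoRA (Malinovsky et al., 2024) obtains convergence guarantees by drawing one factor at random and training the other. Bernoulli-LoRA (Sokolov et al., 2025) lets a coin choose the trained factor and combines the chain with variance-reduced gradient estimators.

Such an estimator compares the gradients of one sample at two consecutive iterates. Along a LoRA chain, these iterates differ by a low-rank matrix. This paper determines how much that restriction costs.

## 2 Problem Statement

We consider the expectation setting
$$
\min_{W\in\mathbb R^{m\times n}} f(W)=\mathbb E_{\xi}[f_\xi(W)],\qquad \nabla f(W)=\mathbb E_\xi[\nabla f_\xi(W)].
$$
After transposing and translating, we may assume $1\le r\le m\le n$ and $W^0=0$. The goal is a random matrix $\hat W$ with
$$
\mathbb E\|\nabla f(\hat W)\|_F^2\le\varepsilon^2. \tag{1}
$$

**Definition 1 (Rank-$r$ Method).** In round $t=1,\dots,T$, a rank-$r$ method chooses matrices $V^t,W^t$ with $\operatorname{rank}(W^t-V^t)\le r$. A fresh sample $\xi^t$ is then drawn, and the method receives $\nabla f_{\xi^t}(V^t)$ and $\nabla f_{\xi^t}(W^t)$. After $T$ rounds it outputs $\hat W$. The queries and the output are measurable functions of the earlier answers and of a random seed.

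The method may use unlimited memory, select its subspaces adaptively, and move arbitrarily between rounds. A minibatch counts as several rounds.

**Bernoulli-LoRA-MVR** is a rank-$r$ method. Let $H_B^t$ and $H_A^t$ be the orthogonal projections onto the column space of a random $m\times r$ sketch and the row space of a random $r\times n$ sketch. The method iterates
$$
W^{t+1}=W^t-\gamma\begin{cases}H_B^tG^t&\text{with probability }p,\\ G^tH_A^t&\text{with probability }1-p,\end{cases}
$$
$$
G^{t+1}=\nabla f_{\xi^{t+1}}(W^{t+1})+(1-b)\left(G^t-\nabla f_{\xi^{t+1}}(W^t)\right).
$$

## 3 Motivation

Without a rank restriction, variance reduction (Fang et al., 2018; Cutkosky and Orabona, 2019) improves the $L\Delta\sigma^2/\varepsilon^4$ complexity of SGD (Ghadimi and Lan, 2013) to $L\Delta\sigma/\varepsilon^3$. Building on Carmon et al. (2020), Arjevani et al. (2023) proved that the latter rate is optimal under mean-square smoothness. To our knowledge, theirs is also the best lower bound previously available for rank-$r$ methods.

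Tuning Theorem 3 of Sokolov et al. (2025) gives the leading term $\sqrt{m/r}\,L\Delta\sigma/\varepsilon^3$. The square root is unusual, since their GD and SGD guarantees lose the full factor $m/r$. It also cannot be explained by unobserved gradient entries, because $G^t$ is built from entire gradients. One might therefore hope to remove it through a sharper analysis, a better estimator, or subspaces computed by SVD.

Later work does not settle this question. Wang et al. (2026) obtain an $\mathcal O(\varepsilon^{-6})$ upper bound for variance reduction in the two LoRA factors, with stationarity measured in the factors. Ou et al. (2026) and Zhou et al. (2026) prove lower bounds in fixed dimension, for exact gradients and without a rank restriction.

## 4 Contributions

- **A lower bound for all rank-$r$ methods.** Theorem 1 improves the previous bound by the factor $\min\{\sqrt{m/r},\sigma/\varepsilon\}$.
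- **Optimality of Bernoulli-LoRA-MVR.** For $\varepsilon\le\sigma\sqrt{r/m}$, its guarantee with Gaussian sketches matches the lower bound, with no logarithmic gap.
- **A regime where variance reduction gives nothing.** For $\sigma\sqrt{r/m}\le\varepsilon\le\sigma$, plain SGD is optimal among rank-$r$ methods.
- **Strong assumptions in small dimension.** The hard problems have individually smooth sample losses and bounded noise. They exist for all $r\le m\le n$ once $n$ exceeds a polylogarithmic threshold.

**Table 1.** Sample complexity, omitting absolute constants and the additive term $\sigma^2/\varepsilon^2$.

| Queries per sample | Lower bound | Attained by |
|---|---|---|
| Two arbitrary points | $L\Delta\sigma/\varepsilon^3$ (Arjevani et al., 2023) | SPIDER (Fang et al., 2018) |
| Rank-$r$ pair, $\varepsilon\le\sigma\sqrt{r/m}$ | $\sqrt{m/r}\,L\Delta\sigma/\varepsilon^3$ (Theorem 1) | Bernoulli-LoRA-MVR |
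| Rank-$r$ pair, $\sigma\sqrt{r/m}\le\varepsilon\le\sigma$ | $L\Delta\sigma^2/\varepsilon^4$ (Theorem 1) | SGD |

## 5 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a matrix $\omega$, the operator $\omega\otimes\omega$ maps $D$ to $\langle\omega,D\rangle\omega$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed. Throughout,
$$
d:=mn,\qquad S:=\sigma/\varepsilon\ge1,\qquad \Lambda:=\min\{\sqrt{m/r},\,S\}\ge1 .
$$

## 6 The Hard Instance

We work at target accuracy $1$ and noise level $S$. The objective hides about $2^J$ matrices, called keys, which must be found one after another at a cost of about $S^2$ samples each. Everything that reveals a key depends on $W$ through scalar functions whose gradients have small spectral norm. A rank-$r$ step must therefore have length of order $\sqrt{m/r}$ to change them appreciably. Noise that varies only on this long scale can then mask the keys, and such noise has a small smoothness constant.

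Several ingredients have precedents. Flat cutoffs and random hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Hiding a long descent path in few dimensions goes back to Vavasis (1993) and Bubeck and Mikulincer (2020), and Ou et al. (2026) use nested paths. The noise uses random Fourier features (Rahimi and Recht, 2007). The change of measure at a stopping time is familiar from bandit lower bounds (Kaufmann et al., 2016).

### 6.1 Keys and Scores

Fix an integer $J\ge1$ with $n\ge4J^2$. For each $k=(j,i)\in\{1,\dots,J\}\times\{0,1\}$, reserve a block of $n_j:=\lfloor n/(4j^2)\rfloor$ columns. The blocks can be taken disjoint because $2\sum_j1/(4j^2)<1$. Put
$$
d_j:=mn_j\ge\frac d{8j^2},\qquad \rho_j:=(3/2)^j,\qquad \kappa_j:=\frac{C_0j}{\sqrt m}.
$$
Let $\mathcal K_k$ be the set of matrices supported on block $k$ with spectral norm at most $\kappa_j$. By Fact 1 in Appendix A, we can fix $C_0$ so that a matrix with independent uniform entries $\pm d_j^{-1/2}$ on block $k$ lies in $\mathcal K_k$ with probability at least $1/2$.

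Take a complete binary tree whose root has level $J$ and whose leaves have level $1$. An internal node $v$ has children $v0$ and $v1$. A node of level $j=j(v)$ with last bit $i$ uses block $k(v)=(j,i)$, and the root uses $(J,0)$. The **key** $U_v$ is a sign matrix as above, conditioned to lie in $\mathcal K_{k(v)}$. The keys are independent, and $\|U_v\|=1$.

Let $Y_k=Y_k(W)$ be $W/\rho_j$ with all columns outside block $k=(j,i)$ set to zero. Define
$$
g_k(W):=\max_{Z\in\mathcal K_k}\left\{\langle Z,Y_k\rangle-\tfrac12\|Z\|^2\right\}\le\tfrac12\|Y_k\|^2 .
$$
This is the Moreau envelope of a multiple of the nuclear norm. The maximizer $\Pi_k$ is the projection of $Y_k$ onto $\mathcal K_k$, and $\nabla g_k=\Pi_k/\rho_j$. The **score** of a node $v$ with block $k$ and level $j$ is
$$
s_v(W):=10\left(\langle U_v,Y_k\rangle-g_k(W)\right),\qquad \nabla s_v=\frac{10}{\rho_j}(U_v-\Pi_k).
$$
Both $U_v$ and $\Pi_k$ lie in $\mathcal K_k$, and projections are nonexpansive. Hence
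$$
\|\nabla g_k\|,\ \|\nabla s_v\|\le Cj/\rho_j,\qquad g_k\text{ and }s_v\text{ are }(10/\rho_j^2)\text{-smooth}. \tag{2}
$$
A matrix $D$ of rank at most $r$ has nuclear norm at most $\sqrt r\|D\|$, so
$$
|\langle\nabla s_v(W),D\rangle|\le\frac{Cj}{\rho_j}\cdot\frac{\|D\|}{\Lambda}\qquad\text{for all }W. \tag{3}
$$
The rank restriction enters the proof only through (3).

### 6.2 The Objective

Fix nondecreasing $C^\infty$ functions $\alpha,\beta:\mathbb R\to[0,1]$ and $\chi:\mathbb R\to[0,5]$ such that:

- $\alpha=0$ on $(-\infty,2]$ and $\alpha=1$ on $[3,\infty)$;
- $\beta=0$ on $(-\infty,3]$ and $\beta=1$ on $[4,\infty)$;
- $\chi=0$ on $(-\infty,1]$, $\chi'=1$ on $[2,5]$, and $\chi$ is constant on $[6,\infty)$.

Set $a_j:=6\rho_j$, $K_1:=5a_1$ and $K_j:=2K_{j-1}+10a_{j-1}+5a_j$. Then $K_j\le C2^j$. For a node $v$ of level $j$, define the following functions of the vector $s$ of all scores:
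$$
I_v:=\begin{cases}a_1\chi(s_v+3),& v\text{ a leaf},\\ R_{v0}+\beta(s_{v0})\left[R_{v1}+\beta(s_{v1})\,a_j\chi(s_v+3)\right],&\text{otherwise},\end{cases}
$$
$$
R_v:=a_j\chi(s_v)+\alpha(s_v)K_j+(1-\alpha(s_v))I_v .
$$
With $R:=R_{\rm root}$, the objective is
$$
F(W):=10\sum_{k=(j,i)}\rho_j\|Y_k\|^2-R(s(W)).
$$

Informally, finding $U_{v0}$ switches on the subtree of $v1$. Finding $U_{v1}$ then switches on the **hint** $\chi(s_v+3)$, whose gradient contains $U_v$. Once $U_v$ is found, the subtree below $v$ is replaced by the constant $K_j$, and its blocks can be reused.

### 6.3 The Noise

Let $M$ be a sufficiently large fixed even multiple of $d$, chosen in Lemma 6. A sample $\xi=(\omega,\zeta)$ consists of independent standard Gaussian matrices $\omega_1,\dots,\omega_M$ and an independent vector $\zeta=(\zeta_i,\zeta_i',\zeta_k'')\in\mathbb R^{2M+2J}$. The coordinates of $\zeta$ are independent with density
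$$
\nu(x)=\tfrac{35}{32}(1-x^2)^3,\qquad |x|\le1 .
$$
If $\frac1M\sum_i\omega_i\otimes\omega_i\preceq4\,\mathrm{Id}$, set
$$
\Psi_{\omega,\zeta}(W):=c_0S\left[\frac\Lambda M\sum_{i=1}^M\left(\zeta_i\cos\frac{\langle\omega_i,W\rangle}\Lambda+\zeta_i'\sin\frac{\langle\omega_i,W\rangle}\Lambda\right)+\frac1\Lambda\sum_k\zeta_k''g_k(W)\right].
$$
Otherwise set $\Psi_{\omega,\zeta}:=0$. The sample loss is $F_\xi:=F+\Psi_{\omega,\zeta}$. The noise is linear in $\zeta$, has mean zero, and does not depend on the keys.

## 7 Complexity Results

The upper bounds use the first two assumptions below. The lower bound holds under the first and third, and the third implies the second.

**Assumption 1 (Initial Gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance and Mean-Square Smoothness).** For all $V,W$,
$$
\mathbb E\|\nabla f_\xi(W)-\nabla f(W)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f_\xi(W)-\nabla f_\xi(V)\|^2\le L^2\|W-V\|^2 .
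$$

**Assumption 3 (Bounded Noise and Individual Smoothness).** Every $f_\xi$ is $L$-smooth and satisfies $\|\nabla f_\xi(W)-\nabla f(W)\|\le\sigma$ for all $W$.

Define
$$
T_\star:=\frac{\sigma^2}{\varepsilon^2}+\frac{L\Delta\sigma}{\varepsilon^3}\min\left\{\sqrt{\frac mr},\frac\sigma\varepsilon\right\}.
$$
The main result is proved in Appendices B–D.

**Theorem 1 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $1\le r\le m\le n$, $\sigma\ge\varepsilon>0$, $L\Delta\ge5\varepsilon^2$ and $n\ge C\log^3(L\Delta\sigma/\varepsilon^3)$. If a rank-$r$ method with $T$ rounds achieves (1) on every problem satisfying Assumptions 1 and 3, then $T\ge c\,T_\star$.*

Tuning known guarantees shows that the bound is attained. The details are in Appendix E.

**Theorem 2 (Matching Upper Bounds).** *Let Assumptions 1 and 2 hold, with $\sigma\ge\varepsilon$.*

1. *If $\varepsilon\le\sigma\sqrt{r/m}$, then suitably tuned Bernoulli-LoRA-MVR with Gaussian sketches and any $p\ge1/2$ achieves (1) with $\mathcal O(T_\star)$ samples and chain length $\mathcal O(T_\star)$. If $m=n$, any $p\in[0,1]$ works.*
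2. *If $\varepsilon\ge\sigma\sqrt{r/m}$, then SGD achieves (1) with $\mathcal O(T_\star)$ samples.*

**Remark 1 (Keeping Samples Longer).** A method that evaluates each sample at two prescribed points $h$ links apart has rank at most $hr$. When $\varepsilon\le\sigma\sqrt{r/m}$, the unrestricted leading term $L\Delta\sigma/\varepsilon^3$ therefore requires $h=\Omega(m/r)$. At the other extreme, a method with one gradient per sample is a rank-one method. Taking $m\ge\sigma^2/\varepsilon^2$ shows that it needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ samples even under Assumption 3.

**Remark 2 (Scope).** Definition 1 follows the way Bernoulli-LoRA-MVR accesses data. Theorem 1 makes no claim about function-value queries, more than two queries per sample, or finite sums whose components can be revisited. We have not optimized the constants.

---

# APPENDIX

## A Basic Facts and Useful Inequalities

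The first two facts follow from Theorem 5.39 and Remark 5.40 of Vershynin (2012).

**Fact 1 (Sign matrices).** An $m\times n'$ matrix of independent uniform signs has spectral norm at most $C(\sqrt m+\sqrt{n'})$ with probability at least $1/2$.

**Fact 2 (Sample covariance).** Let $x_1,\dots,x_N\in\mathbb R^d$ be i.i.d., with sub-Gaussian norm at most that of a standard Gaussian vector. If $N\ge Cd$, then with probability at least $1-2e^{-d}$,
$$
\Big\|\frac1N\sum_ix_i\otimes x_i-\mathbb E[x_1\otimes x_1]\Big\|_{\rm op}\le\frac1{128}.
$$

**Fact 3 (Change of measure).** For probability measures $\mathbb P,\mathbb P_0$ and an event $E$, data processing gives
$$
\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2 .
$$

**Fact 4 (Random phases).** If $\phi\sim\mathcal N(0,a^2)$, then each of the events $\{|\cos\phi|\ge1/5\}$ and $\{|\sin\phi|\ge\min\{1,a\}/5\}$ has probability at least $1/2$.

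*Proof.* Assume $a>0$. By unimodality, the density of $\phi$ sums to at most $0.4/a+1/\pi$ over any translate of $\pi\mathbb Z$. If $|\sin\phi|<u$, then $\phi$ is within $\pi u/2$ of $\pi\mathbb Z$, which has probability at most $0.4\pi u/a+u$. This is below $1/2$ for $u=\min\{1,a\}/5$. The same argument treats the cosine when $a\ge1$. When $a<1$, use $\mathbb P(|\phi|\le1)>1/2$. ∎

## B Analysis of the Objective

### B.1 Structure of the Tree

In this subsection the scores are free variables, and $\partial_v:=\partial/\partial s_v$. Define
$$
\mu_{\rm root}:=1,\qquad \mu_{v0}:=\mu_v(1-\alpha(s_v)),\qquad \mu_{v1}:=\mu_{v0}\,\beta(s_{v0}).
$$
Let $\eta_v:=\mu_v(1-\alpha(s_v))$ for a leaf, and $\eta_v:=\mu_{v1}\beta(s_{v1})$ otherwise. Call $v$ **active** if $\mu_v>0$. Note that $\mu_v$ does not depend on $s_v$. Unrolling the recursion gives
$$
R=\sum_v\left[a_{j(v)}\mu_v\chi(s_v)+K_{j(v)}\mu_v\alpha(s_v)+a_{j(v)}\eta_v\chi(s_v+3)\right]. \tag{4}
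$$

Each of the three terms of a level-$j$ node is a coefficient at most $C2^j$ times a product of functions of distinct scores. These functions take values in $[0,1]$, and their first two derivatives are bounded by $C$.

Every term containing $s_v$ has the factor $\mu_v$. Except in the hint term of $v$ itself, $s_v$ enters through one of $\chi,\alpha,1-\alpha,\beta$, all of which are constant on $(-\infty,1]$. Let $R^{[v]}$ be the sum of the terms containing $s_v$.

**Lemma 1.** *At every $s$, the following hold, with $j=j(v)$.*

1. *Each level has at most two active nodes. If there are two, they are siblings.*
2. *$0\le R\le C2^J$ and $\partial_vR\ge a_j\left(\mu_v\chi'(s_v)+\eta_v\chi'(s_v+3)\right)\ge0$.*
3. *If $v$ is inactive, then $\partial_vR=0$ and $\partial_u\partial_vR=0$ for all $u$.*
4. *All first and second partial derivatives of $R^{[v]}$ have absolute value at most $Cj2^j$.*

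*Proof.* 1. Call $v$ open if $\mu_v(1-\alpha(s_v))>0$. An active node other than the root has an open parent. If $v1$ is active, then $s_{v0}>3$, so $v0$ is not open. By induction from the root, each level has at most one open node.

2. By induction from the leaves, $0\le I_v\le K_j$ and $0\le R_v\le K_j+5a_j$, and both functions are nondecreasing in every score. For monotonicity in $s_v$, use
$$
\partial_vR_v=a_j\chi'(s_v)+\alpha'(s_v)(K_j-I_v)+(1-\alpha(s_v))\,\partial_vI_v .
$$
The variable $s_v$ enters $R$ through $R_v$, whose coefficient is $\mu_v$, and through a factor $\beta(s_v)$ multiplying a nonnegative quantity. Thus $\partial_vR\ge\mu_v\partial_vR_v$, which gives the claim.

3. The function $\partial_vR$ has the factor $\mu_v$, so it vanishes at $s$. It is smooth and nonnegative, so its gradient vanishes there as well.

4. Terms containing $s_v$ belong to the subtree of the parent of $v$, or to the whole tree if $v$ is the root. Their coefficients sum to at most $\sum_{i\le j+1}2^{j+1-i}\cdot C2^i\le Cj2^j$. ∎

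### B.2 Regularity and Stationary Points

**Lemma 2.** *There are absolute constants $c_0>0$ and $C_2\ge1$ such that, for all keys and all $\xi$,*
$$
F(0)-\inf F\le C_22^J,\qquad \sup_W\|\nabla F_\xi(W)-\nabla F(W)\|\le S/2,
$$
*and $F_\xi$ is $(C_2S/\Lambda)$-smooth.*

*Proof.* The gap bound follows from Lemma 1(2). The quadratic part of $F$ is $20$-smooth. The remaining part has the locally Lipschitz gradient $-\sum_v\partial_vR\,\nabla s_v$.

For nodes $u,v$ of levels $i,j$, Lemma 1(4) gives
$$
|\partial_u\partial_vR|\le C\min\{i2^i,j2^j\}\le C\sqrt{ij}\,2^{(i+j)/2}.
$$
By Lemma 1(1,3), at most two nodes per level contribute at any point. By (2), along any line with unit speed the derivative of this gradient is almost everywhere bounded by
$$
C\Big(\sum_j\frac{j^{3/2}2^{j/2}}{\rho_j}\Big)^2+C\sum_j\frac{j2^j}{\rho_j^2}\le C,
$$
where we used $\sqrt2<3/2$. So $F$ is $C$-smooth.

The bound $\frac1M\sum_i\omega_i\otimes\omega_i\preceq4\,\mathrm{Id}$ shows that the trigonometric part of $\Psi$ has gradient norm at most $4c_0S$ and Hessian operator norm at most $8c_0S/\Lambda$. By (2), the other part has gradient norm and smoothness constant at most $Cc_0S/\Lambda$. Choose $c_0$ small and recall that $1\le\Lambda\le S$. ∎

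From now on, $\mu_v$ and $\eta_v$ are evaluated at $s(W)$. Define the **discovery set**
$$
\mathcal D_v:=\{W:\ \mu_v>0,\ s_v(W)>1\}.
$$

**Lemma 3.** *If $\|\nabla F(W)\|\le1$, then $W\in\mathcal D_{\rm root}$.*

*Proof.* Let $v$ be active, with level $j$ and block $k$. Siblings use different blocks, so $v$ is the only active node using $k$. The component of $\nabla F$ in this block is therefore
$$
20\,(Y_k+h\Pi_k-hU_v),\qquad h:=\frac{\partial_vR}{2\rho_j}\ge0 .
$$
Hold the number $h$ fixed. The map $Y\mapsto Y+h\operatorname{Proj}_{\mathcal K_k}(Y)-hU_v$ is $1$-strongly monotone, and it vanishes at $\frac h{1+h}U_v\in\mathcal K_k$. Hence
$$
\|Y_k-U_v\|\le\frac1{1+h}+\frac1{20}.
$$
Since $g_k\le\frac12\|Y_k\|^2$, we also have $s_v\ge5(1-\|Y_k-U_v\|^2)$. Using $h\ge0$, and $h\ge3$ when $\partial_vR\ge a_j$, we obtain
$$
s_v>-1,\qquad\text{and}\qquad \partial_vR\ge a_j\ \Longrightarrow\ s_v>4. \tag{5}
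$$

We show by induction on the level that $\mu_v=1$ implies $s_v>4$. Suppose that $\mu_v=1$ and $s_v\le4$.

If $s_v\ge2$, then $\chi'(s_v)=1$. Otherwise $-1<s_v<2$, so $\alpha(s_v)=0$ and $\chi'(s_v+3)=1$. In this second case $\eta_v=1$. This is immediate for a leaf. For an internal node we have $\mu_{v0}=1$, and induction gives in turn $s_{v0}>4$, $\mu_{v1}=1$ and $s_{v1}>4$.

In both cases Lemma 1(2) yields $\partial_vR\ge a_j$, contradicting (5). Finally, $\mu_{\rm root}=1$. ∎

### B.3 The Effect of One Key

**Lemma 4.** *For every fixed $W$ and every node $v$ of level $j$, we have $\mathbb P(s_v(W)>1)\le2e^{-d_j/10}$.*

*Proof.* Drop the block index. The projection inequality $\langle U_v-\Pi,Y-\Pi\rangle\le0$ gives
$$
\frac{s_v}{10}=\langle U_v-\Pi,Y\rangle+\tfrac12\|\Pi\|^2\le\langle U_v,\Pi\rangle-\tfrac12\|\Pi\|^2 .
$$
So $s_v>1$ forces $\Pi\ne0$ and $\langle U_v,\Pi/\|\Pi\|\rangle>1/\sqrt5$. The matrix $\Pi$ does not depend on $U_v$. For independent signs, Hoeffding's inequality bounds the probability by $e^{-d_j/10}$. Conditioning on $\mathcal K_k$ at most doubles it. ∎

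Let $F^v$ be obtained from $F$ by replacing the score $s_v$ with the constant $0$. This function does not depend on $U_v$.

**Lemma 5.** *Let $v$ be an internal node of level $j$, let $w$ be either child of $v$, and put $\delta:=\nabla F-\nabla F^v$.*

1. *$\delta(W)=0$ for $W\notin\mathcal D_v\cup\mathcal D_w$.*
2. *If $D=W-V$ has rank at most $r$, there are numbers $e_k$ and matrices $\delta_\pm$ such that*
$$
\delta(W)=\delta_++\delta_-+\sum_ke_k\nabla g_k(W),\qquad \delta(V)=\delta_+-\delta_-+\sum_ke_k\nabla g_k(V),
$$
$$
|e_k|,\ \|\delta_+\|\le Cj2^j,\qquad \|\delta_-\|\le Cj2^j\min\{1,\|D\|/\Lambda\}.
$$

*Proof.* Let $s^0$ be $s$ with its $v$-coordinate set to zero. Then $F-F^v=Q(s(W))$, where
$$
Q(s):=R(s^0)-R(s)=R^{[v]}(s^0)-R^{[v]}(s).
$$

1. A term of (4) other than the hint of $v$ contributes to $Q$ a smooth multiple of $\mu_v(\psi(0)-\psi(s_v))$, with $\psi$ constant on $(-\infty,1]$. If $s_v\le1$, the second factor vanishes together with its gradient. If $\mu_v=0$, the same holds for the first factor, because it is nonnegative.

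The hint contributes a smooth multiple of the nonnegative function $\mu_v\beta(s_{v0})\beta(s_{v1})$. Suppose this function is positive at $W\notin\mathcal D_v$. Then $s_v\le1$, so both children are active and have scores above $3$. This contradicts $W\notin\mathcal D_w$. Hence the function vanishes, and so does its gradient.

2. Put $q_u(W):=(\partial_uQ)(s(W))$. Then $\delta(W)=X(W)+\sum_ke_k(W)\nabla g_k(W)$, where
$$
X(W):=10\sum_u\frac{q_u(W)}{\rho_{j(u)}}U_u,\qquad e_k(W):=-10\sum_{u:\,k(u)=k}q_u(W).
$$
By Lemma 1, the first and second partial derivatives of $Q$ are bounded by $Cj2^j$. At any point, the nonzero ones involve only nodes active at $s$ or at $s^0$, and there are at most four such nodes per level. Thus $\|X(W)\|,|e_k(W)|\le Cj2^j$. Moreover, (3) gives
$$
\Big|\frac{d}{dt}q_u(V+tD)\Big|\le Cj2^j\sum_i\frac i{\rho_i}\cdot\frac{\|D\|}\Lambda\le Cj2^j\frac{\|D\|}\Lambda .
$$
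At each $t$, this derivative is nonzero for at most four nodes per level. Integrating, and using the uniform bounds as well, we get
$$
\|X(W)-X(V)\|,\ |e_k(W)-e_k(V)|\le Cj2^j\min\{1,\|D\|/\Lambda\}.
$$
Take $e_k:=e_k(V)$ and define $\delta_\pm$ by
$$
\delta_+-\delta_-=X(V),\qquad \delta_++\delta_-=X(W)+\sum_k\left(e_k(W)-e_k(V)\right)\nabla g_k(W).
$$
The bounds follow because $\sum_k\|\nabla g_k\|\le C$ by (2). ∎

## C Analysis of the Noise

We first show that, on a rank-$r$ pair, a small shift of $\zeta$ reproduces the effect of a key.

**Lemma 6.** *The ratio $M/d$ can be fixed so that the following holds. For each $D$ there is a set $\mathcal G(D)$ of values of $\omega$, not depending on the keys, with probability at least $1-10e^{-d}$. In the setting of Lemma 5(2), for $\omega\in\mathcal G(D)$ there is $z=z(\omega)\in\mathbb R^{2M+2J}$ such that $\nabla\Psi_{\omega,z}=\delta$ at both $V$ and $W$, and*
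$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_lz_l^2\Big]\le Cj^24^j\frac d{S^2},\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_lz_l^4\Big]\le Cj^416^j\frac d{S^3}.
$$

*Proof.* **The good event.** Put $a:=\|D\|/(2\Lambda)$ and $\phi_i:=\langle\omega_i,D\rangle/(2\Lambda)\sim\mathcal N(0,a^2)$. Define
$$
\omega_i^+:=\omega_i\mathbf 1\{|\cos\phi_i|\ge\tfrac15\},\qquad \omega_i^-:=\omega_i\mathbf 1\{|\sin\phi_i|\ge\tfrac15\min\{1,a\}\},
$$
and $P^\pm:=\frac1M\sum_i\omega_i^\pm\otimes\omega_i^\pm$.

A standard normal variable lies in $[-\frac14,\frac14]$ with probability at most $\frac15$. Together with Fact 4, this gives
$$
\mathbb E[\omega_i^\pm\otimes\omega_i^\pm]\succeq\left(\tfrac12-\tfrac15\right)\tfrac1{16}\,\mathrm{Id}\succeq\tfrac1{64}\,\mathrm{Id}.
$$
Split each $P^\pm$ into the contributions of the first and second halves of the indices. Let $\mathcal G(D)$ be the event that all four contributions are $\succeq\mathrm{Id}/256$ and that $\frac1M\sum_i\omega_i\otimes\omega_i\preceq4\,\mathrm{Id}$. Five applications of Fact 2 give the probability bound.

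**The shift.** On $\mathcal G(D)$, set
$$
x_i:=\frac{\langle\omega_i^+,(P^+)^{-1}\delta_+\rangle}{c_0S\cos\phi_i},\qquad y_i:=\frac{\langle\omega_i^-,(P^-)^{-1}\delta_-\rangle}{c_0S\sin\phi_i},\qquad z_k'':=\frac{\Lambda e_k}{c_0S},
$$
with $0/0:=0$. Let $O:=(V+W)/2$. Choose $(z_i,z_i')$ so that the $i$-th trigonometric summand of $\Psi_{\omega,z}$ is
$$
x_i\sin\frac{\langle\omega_i,\cdot-O\rangle}\Lambda-y_i\cos\frac{\langle\omega_i,\cdot-O\rangle}\Lambda .
$$
The pair $(z_i,z_i')$ is an orthogonal transform of $(x_i,y_i)$. At $O\pm D/2$, the trigonometric part of $\Psi_{\omega,z}$ has gradient
$$
\frac{c_0S}M\sum_i(x_i\cos\phi_i\pm y_i\sin\phi_i)\,\omega_i=\delta_+\pm\delta_- .
$$
The remaining part is $\sum_ke_kg_k$. Hence $\nabla\Psi_{\omega,z}=\delta$ at $V$ and $W$.

**Moments.** Let $P_{-i}^\pm$ be $P^\pm$ without its $i$-th summand. On $\mathcal G$ we have $P_{-i}^\pm\succeq\mathrm{Id}/256$, and the Sherman–Morrison formula gives
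$$
|\langle\omega_i^\pm,(P^\pm)^{-1}\delta_\pm\rangle|\le|\langle\omega_i,(P_{-i}^\pm)^{-1}\delta_\pm\rangle| .
$$
The operator $P_{-i}^\pm$ is independent of $\omega_i$. Conditionally on any value of it that is $\succeq\mathrm{Id}/256$, the right side has fourth moment at most $3(256\|\delta_\pm\|)^4$. The bounds of Lemma 5(2) and the cutoffs defining $\omega_i^\pm$ now yield
$$
\mathbb E[\mathbf 1_{\mathcal G}(x_i^4+y_i^4)]\le Cj^416^j/S^4 .
$$
The corresponding second moments follow by Cauchy–Schwarz. Also $|z_k''|\le Cj2^j\Lambda/S$. Summing, and using $M\le Cd$, $1\le\Lambda\le S$ and $J\Lambda^3\le\sqrt n\,m^{3/2}\le d$, proves both estimates. ∎

Since $\nu$ has bounded support, a shifted copy has infinite divergence from it. We therefore compare with $\nu_\theta:=(1-\theta)\nu+\theta\nu_{\rm G}$, where $\nu_{\rm G}$ is the standard normal density. This density is used only in the analysis.

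**Lemma 7.** *For $0<\theta\le1/2$ and $z\in\mathbb R$,*
$$
\mathrm{KL}\left(\nu(\cdot-z)\,\|\,\nu_\theta\right)\le C\left(\theta+z^2+z^4\log(1/\theta)\right).
$$

*Proof.* Write $\tilde\nu:=\nu(\cdot-z)$. On its support,
$$
\log(\tilde\nu/\nu_\theta)\le C+\tfrac12(1+|z|)^2+\log(1/\theta). \tag{6}
$$
This settles the case $|z|\ge1/4$.

Otherwise let $\mathcal I:=\{x:|x|<1-2|z|\}$. Both $\nu$ and $\tilde\nu$ give mass at most $Cz^4$ to the complement of $\mathcal I$. By (6), the complement contributes at most $Cz^4\log(1/\theta)$.

On $\mathcal I$ we have $\log(\tilde\nu/\nu_\theta)\le\tilde\nu/\nu-1+2\theta$. We also have $\nu(x)\ge(1-|x|)^3$ and, by the mean value theorem, $|\tilde\nu(x)-\nu(x)|\le C|z|(1-|x|)^2$. So $\mathcal I$ contributes at most
$$
2\theta+\int_{\mathcal I}\frac{(\tilde\nu-\nu)^2}\nu+\int_{\mathcal I}(\tilde\nu-\nu)\le2\theta+Cz^2+Cz^4 .\qquad∎
$$

## D Proof of the Lower Bound

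Fix a deterministic rank-$r$ method with $T$ rounds, and run it on $F_\xi$ with random keys. For each node $v$, define two counters:

- $N_v$ counts the rounds in which at least one query lies in $\mathcal D_v$;
- $A_v$ counts the rounds in which $v$ is active at one or both queries.

Clearly $N_v\le A_v$. By Lemma 1(1),
$$
\sum_{v:\,j(v)=j}A_v\le4T\qquad\text{for every }j. \tag{7}
$$
Let $\tau_j:=\tau\,64^{-j}$, where $\tau\in(0,1/4]$ is fixed in Lemma 9.

We use a **censored oracle**, which returns two zero matrices when the sampled $\omega$ lies outside $\mathcal G(W^t-V^t)$ and otherwise answers correctly. The true and censored runs can be coupled so that they agree except with probability $10Te^{-d}$.

### D.1 A Node Is Rarely Found Without Its Children

**Lemma 8.** *Let $n\ge C_1J^3$, with $C_1$ large enough in terms of $\tau$. Let $v$ have level $j\ge2$, and let $w$ be either child of $v$. Under the censored oracle,*
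$$
\mathbb P\left(N_v>\tau_jS^2,\ N_w\le\tau_{j-1}S^2,\ A_v\le4^jS^2\right)\le C\tau\log(1/\tau)\,\frac{j^2}{2^j}+\frac{160j^2}d,
$$
*where $C$ does not depend on $\tau$ or $C_1$.*

*Proof.* Condition on all keys except $U_v$.

**A reference experiment.** Under $\mathbb P_0$, the key $U_v$ has its usual law, but the censored oracle uses $F^v$ in place of $F$. In addition, in rounds counted by $A_v$, it draws the coordinates of $\zeta$ from $\nu_\theta$ with $\theta:=\tau_j/S^2$. The counters keep their definitions in terms of the true scores. Neither $F^v$ nor $\mu_v$ depends on $U_v$. Hence, under $\mathbb P_0$, the entire run is independent of $U_v$.

**Stopping.** In both experiments, stop as soon as the current queries push one of $N_v,N_w,A_v$ above its limit, respectively $\tau_jS^2$, $\tau_{j-1}S^2$ and $4^jS^2$. Record these last queries but not their answers. Let $E$ be the event that the run stops with $N_v$ above its limit and $A_v$ within its limit. Then $E$ contains the event in the lemma, and it is determined by $U_v$ and the stopped transcript.

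Consider the queries in the first $\lfloor4^jS^2\rfloor$ rounds counted by $A_v$. Under $\mathbb P_0$, Lemma 4 applies to each of them. On $E$, more than $\tau_jS^2$ of them have $s_v>1$. By Markov's inequality,
$$
\mathbb P_0(E)\le\frac{2\cdot4^jS^2\cdot2e^{-d_j/10}}{\tau_jS^2}=\frac4\tau\,256^je^{-d_j/10}\le e^{-d_j/20}. \tag{8}
$$
The last step holds for large $C_1$, because $d_j\ge C_1j/8$.

**Divergence.** Fix $U_v$ and the history before an answered round. We bound the divergence between the two laws of the answer.

- If the round is not counted by $A_v$, then $v$ and $w$ are inactive at both queries. By Lemma 5(1), the two laws coincide.
- If it is counted by $A_v$ but by neither $N_v$ nor $N_w$, then $\delta=0$ at both queries. Only the law of $\zeta$ differs, and Lemma 7 with $z=0$ gives the bound $C\theta d$.
- Suppose it is counted by $N_v$ or $N_w$, and hence by $A_v$. For $\omega\in\mathcal G$, Lemma 6 shows that the true answer equals $\nabla F^v+\nabla\Psi_{\omega,\zeta+z(\omega)}$ at both queries. For $\omega\notin\mathcal G$, both answers are zero. By data processing and Lemmas 6 and 7, the divergence is at most
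$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_l\mathrm{KL}(\nu(\cdot-z_l)\,\|\,\nu_\theta)\Big]\le C\theta d+Cj^416^j\frac d{S^2}\left(1+\frac{\log(1/\theta)}S\right).
$$

We have $\log(1/\theta)\le CjS\log(1/\tau)$. Before stopping, at most $4^jS^2$ answered rounds fall under the last two cases, and at most $65\tau_jS^2$ fall under the last case. By the chain rule, the joint laws of $U_v$ and the stopped transcript satisfy
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C4^j\tau_jd+C\tau_j\,j^516^j\log(1/\tau)\,d\le C\tau\log(1/\tau)\,2^{-j}d .
$$
Combine this with (8), Fact 3 and $d_j\ge d/(8j^2)$. ∎

### D.2 Averaging over the Tree

**Lemma 9.** *There are absolute constants $\tau,c_1,C_1$ such that the following holds. If $n\ge C_1J^3$, $d\ge\log(2^JS^2)$ and $T\le c_12^JS^2$, then every rank-$r$ method satisfies $\mathbb P(N_{\rm root}>\tau_JS^2)\le1/2$ under the true oracle.*

*Proof.* By conditioning on the seed, we may assume the method is deterministic. Passing to the censored oracle changes the probability by at most $10Te^{-d}\le10c_1$.

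Take a path $v_J,\dots,v_1$ from the root to a leaf. If $N_{v_J}>\tau_JS^2$, then at least one of the following occurs:

1. $A_{v_1}>\tau_1S^2$;
2. $A_{v_j}>4^jS^2$ for some $j\ge2$;
3. the event of Lemma 8 holds for some pair $(v_j,v_{j-1})$.

Indeed, if the last two fail, the inequality $N_{v_j}>\tau_jS^2$ passes down the path to the leaf.

Choose the path uniformly and independently of the run. Then $v_j$ is uniform among the $2^{J-j}$ nodes of level $j$. By (7), Markov's inequality and Lemma 8, the three events have total probability at most
$$
\frac{4T}{2^{J-1}\tau_1S^2}+\sum_{j\ge2}\frac{4T}{2^{J-j}4^jS^2}+C\tau\log\frac1\tau+\frac{160J^3}d
\le\frac{512c_1}\tau+2c_1+C\tau\log\frac1\tau+\frac{160}{C_1}.
$$
Choose $\tau$ small, then $C_1$ large and $c_1$ small, so that this bound plus $10c_1$ is at most $1/2$. ∎

### D.3 Proof of Theorem 1

Consider a method satisfying the hypothesis. By Markov's inequality, on every admissible problem it returns $\hat W$ with $\|\nabla f(\hat W)\|\le2\varepsilon$ with probability at least $3/4$.

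**The term $\sigma^2/\varepsilon^2$.** This is the usual two-point argument. Take $f_\xi(W)=\frac L2\|W\|^2-\xi W_{11}$ with $\mathbb E\xi=\pm3\varepsilon$. The gap is $9\varepsilon^2/(2L)\le\Delta$. The sets $\{\|\nabla f\|\le2\varepsilon\}$ for the two signs are disjoint, so the two laws of $\hat W$ are at total variation distance at least $1/2$.

If $S\ge12$, let $\xi$ take the values $\pm\sigma/2$. Assumption 3 holds, one sample has divergence at most $C/S^2$, and Pinsker's inequality gives $T\ge cS^2$. If $S<12$, let $\xi$ be deterministic, which forces $T\ge1$. In both cases,
$$
T\ge cS^2. \tag{9}
$$

**The main term.** Put
$$
\Gamma:=\frac{L\Delta\Lambda}{4C_2^2S\varepsilon^2},\qquad\text{so that}\qquad T_\star=S^2(1+4C_2^2\Gamma).
$$
If $\Gamma<2$, then (9) suffices. Otherwise let $J:=\lfloor\log_2\Gamma\rfloor$. Since $2^J\le L\Delta/\varepsilon^2$, the assumption on $n$ implies $n\ge4J^2$ and both dimension conditions of Lemma 9. Define
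$$
\ell:=\frac{L\Lambda}{C_2S},\qquad f_\xi(W):=\frac{4\varepsilon^2}\ell\,F_\xi\!\left(\frac{\ell W}{2\varepsilon}\right).
$$
By Lemma 2, for every choice of keys, each $f_\xi$ is $L$-smooth, the noise is at most $2\varepsilon\cdot S/2=\sigma$, and the gap is at most $4\varepsilon^2C_22^J/\ell\le\Delta$.

Rescaling preserves rank. We therefore obtain a rank-$r$ method for $F_\xi$ whose output has $\|\nabla F\|\le1$ with probability at least $3/4$. By Lemma 3, such an output lies in $\mathcal D_{\rm root}$.

Append $\lfloor S^2\rfloor+1\le2S^2$ rounds in which both queries equal the output. The extended method has $\mathbb P(N_{\rm root}>\tau_JS^2)\ge3/4$. Lemma 9 then forces
$$
T+2S^2>c_12^JS^2\ge\tfrac12c_1\Gamma S^2 .
$$
Together with (9), this gives $T\ge cT_\star$. ∎

## E Proof of the Upper Bounds

**Bernoulli-LoRA-MVR.** For Gaussian sketches, $\mathbb EH_B^t=\frac rmI$ and $\mathbb EH_A^t=\frac rnI$ (Sokolov et al., 2025, Lemma 2). Put $\lambda:=p\frac rm+(1-p)\frac rn$. Then $\lambda\ge\frac r{2m}$ if $p\ge1/2$ or $m=n$.

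Take $\gamma=1/\big(L(1+\sqrt{2\lambda/b})\big)$. Theorem 3 of that paper gives, for $\hat W$ uniform among $W^0,\dots,W^{T-1}$,
$$
\mathbb E\|\nabla f(\hat W)\|^2\le\frac{2\Delta}{\gamma\lambda T}+\frac{\mathbb E\|G^0-\nabla f(0)\|^2}{bT}+2b\sigma^2 .
$$
Its proof uses smoothness of the sample losses only through the mean-square inequality in Assumption 2.

Let $G^0$ be the average of $\lceil S^2\rceil$ stochastic gradients at $0$, and let $b=1/(6S^2)$. Each of the three terms is at most $\varepsilon^2/3$ once
$$
T\ge18S^2+\frac{6L\Delta}{\varepsilon^2}\left(\frac1\lambda+S\sqrt{\frac{12}\lambda}\right).
$$
When $\sqrt{m/r}\le S$, we have $1/\lambda\le2m/r\le2S\sqrt{m/r}$. The right side and the initial batch are then both $\mathcal O(T_\star)$.

**SGD.** With stepsize $\gamma\le1/L$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f(\hat W)\|^2\le2\Delta/(\gamma T)+\gamma L\sigma^2$ (Ghadimi and Lan, 2013). Take $\gamma=1/(2LS^2)$ and $T=\lceil8L\Delta S^2/\varepsilon^2\rceil$. This gives (1), and $T=\mathcal O(T_\star)$ when $S\le\sqrt{m/r}$. SGD fits Definition 1 with $V^t=W^t$. This proves Theorem 2. ∎
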